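# Exploiting Nearly Coplanar Inputs: Determining Size and Memory Capacity for Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer neural networks, which add up the outputs of many simple units, can fit any labels once they are wide enough. However, the width needed to fit arbitrary real labels on $n$ inputs in $\mathbb R^d$ has been known only up to a constant factor. The best constructions use about twice as many neurons as parameter counting requires for smooth activations, and about four times as many for ReLU. We close this gap for random inputs. For every $d\ge2$ and every input distribution with a density, the minimum width is $(1+o(1))\,n/(d+1)$ for ReLU, and $(1+o(1))\,n/(d+2)$ for tanh, GELU and other standard activations. For Gaussian inputs, the result holds uniformly in $d\ge 2$ as $n/d\to\infty$. Thus a wide network stores one arbitrary real number per effective parameter. The proofs split almost all inputs into nearly coplanar groups, on which small subnetworks use almost all of their parameters. The corresponding statement for $d=1$ is false.

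## 1 Introduction

Neural networks are routinely trained until they fit their training data exactly. This practice has renewed interest in memory capacity, the number of inputs on which a network of a given size can produce every labeling. A network cannot store more real numbers than it has parameters. The question is how much of this budget it can use.

There are two main methods for building small interpolating networks. Geometric methods isolate about $d$ inputs at a time with a few neurons. Differential methods find parameters at which the Jacobian of the outputs has full rank, and then invert the network locally.

Many studies have bounded the required width. Baum fitted binary labels with $\lceil n/d\rceil$ threshold units [1]. Sontag studied the number of real labels per sigmoidal neuron for scalar inputs [2]. C. Zhang et al. fitted real labels with $n$ ReLU neurons [3], and Bubeck et al. reduced this to $4\lceil n/d\rceil$ for inputs in general position [4]. J. Zhang et al. used $2n/d$ smooth neurons [5]. Montanari and Zhong showed that linearized networks interpolate random inputs within polylogarithmic factors of the parameter count [6]. Madden and Thrampoulidis proved a capacity of about $md/2$ for $m$ neurons with non-polynomial analytic activations, leaving a factor of about two to the upper bound [7].

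This study makes two contributions. (1) For every fixed $d\ge2$ and every input density, it determines the minimum width with the exact leading constant (Theorem 4). (2) It proves that the parameter count is also attained in high dimension, for rotation-invariant inputs and all sufficiently large ratios $n/d$ (Theorem 6). Both results hold with high probability over the inputs, for all label vectors simultaneously. Section 2 describes the setting. We use "size" and "width" for the number of hidden neurons.

## 2 Related Works

The closest results are [5] and [7]. A full-rank Jacobian shows that a network can produce all labels near its current output. If that output is zero, rescaling produces all labels. These works use two copies of a network with opposite signs to cancel the output. The second copy adds nothing to the rank, so half of the parameters are lost.

**Table 1: Symbols**

| Symbol | Definition |
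|---|---|
| $X=(x_1,\dots,x_n)$ | Inputs in $\mathbb R^d$ |
| $\sigma$ | Activation function |
| $\sigma_0$ | $\sigma$ minus its left asymptote |
| $\beta$ | A nonzero second difference of $\sigma$ |
| $\kappa$ | Effective number of parameters per neuron |
| $W(X)$ | Minimum width that fits every labeling of $X$ |
| $Z_m(X)$ | Number of inputs to delete so that $X$ becomes $m$-flexible |

A network of width $m$ is a function
$$f(x)=c+\sum_{j=1}^m a_j\,\sigma(\ell_j(x)),$$
where each $\ell_j$ is affine. Let $W(X)$ be the least $m$ such that, for every $y\in\mathbb R^n$, some network of width $m$ has $f(x_i)=y_i$ for all $i$.

Throughout, $\sigma$ is Lipschitz, not affine, and continuously differentiable outside a finite set. It has affine asymptotes at $-\infty$ and $+\infty$. The difference from each asymptote decays exponentially, and so does the derivative of this difference. These assumptions cover ReLU, leaky ReLU, ELU, softplus, SiLU, GELU, tanh and the logistic function. We put
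$$\kappa=\begin{cases}d+1&\text{if $\sigma$ is piecewise linear with one breakpoint,}\\ d+2&\text{otherwise.}\end{cases}$$

Since $\sigma$ is not affine, some $h>0$ makes $\beta(t)=\sigma(t+h)-2\sigma(t)+\sigma(t-h)$ a nonzero function. It costs three neurons and decays exponentially at both ends. Both $\beta$ and $\sigma_0$ are nonconstant, so each is strictly monotone on some interval.

We use two published tools.

- **Bounded differences [8].** Suppose that $Z$ is a function of $n$ independent variables, and changing one of them changes $Z$ by at most 1. Then each of the events $Z\ge \mathbb EZ+t$ and $Z\le \mathbb EZ-t$ has probability at most $e^{-2t^2/n}$.
- **Rounding of fractional matchings [9].** For every $L\ge2$ and $\varepsilon>0$ there is $\alpha>0$ with the following property. Give nonnegative weights to the edges of an $L$-uniform hypergraph. Suppose that the total weight through each vertex is at most 1, and through each pair of vertices is at most $\alpha$. Then there is a matching whose size is at least $1-\varepsilon$ times the total weight.

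The earlier constructions leave open whether the lost factor belongs to the method or to the networks. We show that for random inputs it belongs to the method.

## 3 A Basis to Match Network Size to the Parameter Count

Our analysis rests on two observations:

- A few badly placed inputs can be repaired cheaply, so it is enough to handle almost all inputs.
- Random inputs can be grouped in so many ways that almost all of them can be put into groups with a very unlikely shape.

Theorem 1 records the standard counting bound that we will match.

***Theorem 1:*** $W(X)\ge n/\kappa-1$ for every $X$.

*Proof:* A locally Lipschitz image of $\mathbb R^k$ in $\mathbb R^n$ has measure zero if $k<n$. Hence fitting every labeling requires $n\le m(d+2)+1$. If $\sigma$ is piecewise linear with one breakpoint, every network has the form $\ell_0+\sum_{j=1}^m\pm\max(\ell_j,0)$. There are finitely many sign choices, so $n\le(m+1)(d+1)$. ∎

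*Discussion:* For the upper bounds, we need a notion of interpolation that tolerates small errors.

***Definition:*** A list $(x_i)_{i\in I}$ is *$m$-flexible* if there are networks $f_y$ of width $m$, with parameters continuous in $y\in[-1,1]^I$, such that $|f_y(x_i)-y_i|<1/2$ for all $i$ and $y$. Let $Z_m(X)$ be the least number of deletions that makes $X$ $m$-flexible.

Flexibility is an open condition and passes to sublists. Hence $Z_m$ is measurable, and changing one input changes it by at most 1. Inputs are in *general position* if any $d+1$ or fewer of them are affinely independent.

***Theorem 2:*** If $X$ is in general position, then $W(X)\le m+6\lceil Z_m(X)/d\rceil$.

*Proof:* Take networks $f_y$ for the retained inputs, and regard them as indexed by $y\in[-1,1]^n$. The residuals $y_i-f_y(x_i)$ at the deleted inputs are bounded and continuous in $y$.

Split the deleted inputs into groups of at most $d$. For each group, choose an affine function $h$ that vanishes on the group and at no other input. Let $t_0$ be interior to an interval on which $\beta$ is strictly monotone. For large $A$, affine interpolation gives affine functions $u_y$, continuous in $y$, with
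$$A\,[\beta(u_y(x_i))-\beta(t_0)]=y_i-f_y(x_i)$$
on the group. The six-neuron network
$$A\,[\beta(Mh+u_y)-\beta(Mh+t_0)]$$
equals the residual on the group. At every other input it tends to zero as $M\to\infty$, uniformly in $y$. Adding these networks with $M$ large makes all of $X$ flexible, with the stated width.

Let $F(y)$ be the output vector of the resulting network. For $v\in[-1/2,1/2]^n$, the continuous map $y\mapsto v+y-F(y)$ sends $[-1,1]^n$ into itself. By Brouwer's theorem it has a fixed point, at which $F(y)=v$. Rescaling the output layer gives every label vector. ∎

*Discussion:* The repair uses the slab construction of [1, 4]. For independent inputs that are almost surely in general position, bounded differences now gives
$$\mathbb EZ_m\le9\varepsilon n\quad\Longrightarrow\quad \Pr\Big[W(X)>m+\frac{60\varepsilon n}{d}+6\Big]\le e^{-2\varepsilon^2n}.\tag{1}$$

We next construct one special configuration on which almost no parameters are lost. Write points as $(s,z)\in\mathbb R\times\mathbb R^{d-1}$.

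***Theorem 3:*** Let $d\ge2$, $K\ge2$ and $L=\kappa K-d-2$. There are open balls $B_1,\dots,B_L$ and networks $g_y$ of width $K+1+6\kappa$, with parameters continuous in $y\in[-1,1]^L$, such that:

(a) $|g_y(p)-y_l|<1/4$ for all $y$, all $l$ and all $p\in B_l$;

(b) for every $R$ there is $C$ with $|g_y(s,z)|\le C/(1+s^2)$ for all $y$, all $s$ and all $|z|\le R$.

*Proof:*

**1) One neuron.** Let $\ell(s,z)=s+z_1$. The parameter derivatives of the neuron $\sigma_0(\ell)$ are spanned by $\sigma_0(\ell)$ and the functions $u\,\sigma_0'(\ell)$ with $u$ affine. We consider them at points where $\ell$ avoids the exceptional set of $\sigma$, and claim that they span at least $\kappa$ dimensions.

The functions $u\,\sigma_0'(\ell)$ span $d+1$ dimensions, since $\sigma_0'\neq0$ on an interval. Suppose that $\sigma_0(\ell)$ is one of them. Then $u$ is a function of $\ell$ on an open slab, so
$$\sigma_0(t)=(at+b)\,\sigma_0'(t)$$
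outside a finite set, for some $a,b$. If $a=0$, then $\sigma_0$ is zero or an exponential, and both are excluded. If $a\ne0$, then $\sigma_0(t)=c_\pm|t+b/a|^{1/a}$ on the two sides of $-b/a$. The Lipschitz condition forces $a=1$, so $\sigma$ is piecewise linear with one breakpoint. This proves the claim.

Choose $\kappa$ of these derivatives and points $q_1,\dots,q_\kappa$ for which the evaluation matrix is invertible.

**2) Many neurons.** Let $e$ be the unit vector along $z_1$. For $j=1,\dots,K$, use the neuron with $\ell_j=\ell-jT$ and the points $q_i+jTe$. Translating the chosen derivatives gives $\kappa$ derivatives for each neuron. Evaluate all of them at all $\kappa K$ points.

The diagonal blocks equal the matrix from Step 1, and all entries are $O(T)$. An entry is exponentially small in $T$ if the index of its point block is less than the index of its neuron. Every term of the determinant that leaves the diagonal blocks contains such an entry. The determinant is therefore nonzero for large $T$. Fix such a $T$, large enough also for the next step.

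**3) Localization.** Let $\theta=(a_j,\ell_j)_{j\le K}$ vary near these neurons, with $a_j$ near 1. Define
$$N_\theta=\sum_j a_j\sigma(\ell_j)-\Big(\sum_j a_j\Big)\,\sigma\Big(\frac{\sum_j a_j\ell_j}{\sum_j a_j}\Big).$$
Adding an affine function to $\sigma$ does not change $N_\theta$. All $K+1$ neurons have $s$-coefficient near 1, so the asymptotes cancel at both ends and $N_\theta$ satisfies the bound in (b), uniformly near the base parameter.

At the base parameter and the chosen points, every argument of $\sigma$ either equals some $\ell(q_i)$ or is large in absolute value. Thus the output vector is locally $C^1$ in $\theta$. Replace $\sigma$ by $\sigma_0$ in the formula. The first sum has differential of rank $\kappa K$ by Step 2, and the last neuron has differential of rank at most $d+2$. Hence the differential of the outputs at some $L$ of the points, say $p_1,\dots,p_L$, is onto.

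Let $v_l$ be the base output at $p_l$. The inverse function theorem gives $\rho>0$ and a continuous map $\theta(y)$ on $[-1,1]^L$ with $N_{\theta(y)}(p_l)=v_l+\rho y_l$. For some $r>0$,
$$|N_{\theta(y)}(p)-v_l-\rho y_l|<\rho/8\qquad\text{whenever }|p-p_l|\le2r.$$

**4) Cancelling the base output.** The $s$-coordinates of the $p_l$ form a set $\mathcal S$ with at most $\kappa$ elements. Decrease $r$ below all gaps in $\mathcal S$. Choose $t_1$ with $\beta(t_1)\ne0$, and put
$$\Gamma(s)=A\sum_{s'\in\mathcal S}\big[\beta(t_1+M(s-s'))-\beta(t_1+M(s-s'-r))\big].$$
This uses at most $6\kappa$ neurons and decays exponentially. As $M\to\infty$, we have $\Gamma(s')\to A\beta(t_1)$ and $\Gamma(s'+r)\to-A\beta(t_1)$. For large $M$ and $A$, the function $\Gamma$ therefore takes every value $-v_l$ on every interval $[s',s'+r]$.

Move $p_l$ by at most $r$ in the $s$-direction to a point where $\Gamma=-v_l$. Let $B_l$ be a ball around that point, of radius at most $r$, on which $|\Gamma+v_l|<\rho/8$. Then $g_y=(N_{\theta(y)}+\Gamma)/\rho$ satisfies (a) and (b). ∎

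*Discussion:* Step 4 replaces the second copy of the network by at most $6\kappa$ neurons, however large $K$ is. The values to be cancelled are encoded in the positions of the points. It remains to find such positions among the inputs.

***Theorem 4:*** Let $d\ge2$, and draw the inputs independently from a law $\mu$ with a density. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$,
$$\frac n\kappa-1\le W(X)\le(1+\varepsilon)\frac n\kappa .$$
In particular, $W(X)/n\to1/\kappa$ almost surely.

*Proof:* Assume $\varepsilon<1/10$. Apply Theorem 3 with $K$ so large that $(K+1+6\kappa)/L\le(1+\varepsilon)/\kappa$. Put $N=\lfloor n/L\rfloor$ and $m=N(K+1+6\kappa)$. By Theorem 1 and (1), after rescaling $\varepsilon$, it suffices to prove $\mathbb EZ_m\le9\varepsilon n$.

The law $\mu$ is within total variation distance $\varepsilon$ of a finite mixture of uniform laws on disjoint open cubes. By coupling, replacing $\mu$ with this mixture changes $\mathbb EZ_m$ by at most $\varepsilon n$. We make this replacement and prove $\mathbb EZ_m\le8\varepsilon n$.

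**1) Random flat copies.** Choose $r_0>0$ so that the set $U$ of points at distance more than $r_0$ from the complement of their cube has $\mu(U)\ge1-\varepsilon$. Draw $a=(a^0,a')$ from $\mu$ conditioned on $U$, and independently draw $v$ uniformly from $(-1,1)^{d-1}$. For $\omega=(a,v)$, define the invertible affine map
$$T_\omega(s,z)=a+(\eta s+\delta\,v\cdot z,\ \delta z),\qquad \eta=\eta_0/n .$$
Fix $\delta$ so small that $|(\delta\,v\cdot z,\delta z)|<r_0/2$ on all the balls $B_l$. The constant $\eta_0>0$ is chosen in Step 4. For large $n$, each $T_\omega(B_l)$ lies in the cube containing $a$. Below, $C$ denotes constants independent of $n$ and $\eta_0$, while $O(\cdot)$ may depend on $\eta_0$.

Let $\varphi_{\omega,l}$ be the density, with respect to $\mu$, of the uniform law on $T_\omega(B_l)$. Then
$$\varphi_{\omega,l}\le C/\eta,\qquad \mathbb E_\omega\varphi_{\omega,l}\le1/(1-\varepsilon).$$
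The second bound holds because, for fixed $v$ and $p\in B_l$, the point $T_\omega(p)$ is a translate of $a$ within the same cube. For $S\subseteq\{1,\dots,L\}$, put
$$\Psi_S\big((x_l)_{l\in S}\big)=\mathbb E_\omega\prod_{l\in S}\varphi_{\omega,l}(x_l).$$
These functions are the marginals of the density $\Psi=\Psi_{\{1,\dots,L\}}$.

**2) Overlaps.** Write $x=(x^0,x')$ and $b=a^0-v\cdot a'$. Each $T_\omega(B_l)$ lies in the slab $|x^0-b-v\cdot x'|\le C\eta$. The vector $(b,v)\in\mathbb R^d$ has bounded density and bounded support. Let $\Delta$ be the distance between the vectors of two independent copies $\omega,\omega'$.

In a fixed bounded region, an affine function whose coefficient vector has norm $\Delta$ has absolute value at most $t$ on a set of volume at most $Ct/\Delta$. Hence the two slabs meet, within the support of $\mu$, in volume at most $C\eta^2/\max(\eta,\Delta)$. It follows that, in $L^2(\mu)$,
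$$\langle\varphi_{\omega,l},\varphi_{\omega',l}\rangle\le C/\max(\eta,\Delta).$$
Since $d\ge2$, we have $\mathbb E\max(\eta,\Delta)^{-2}=O(\log n)$. Therefore, for $|S|\ge2$,
$$\|\Psi_S\|_2^2=\mathbb E\prod_{l\in S}\langle\varphi_{\omega,l},\varphi_{\omega',l}\rangle=O\big(n^{|S|-2}\log n\big).\tag{2}$$

**3) A weighted hypergraph.** Split $LN$ of the indices into $L$ parts of size $N$. An edge $e$ takes one index from each part and has weight $w(e)=\Psi(x_e)/N^{L-1}$. The expected total weight is $N$. Let $w(i)$ and $w(i,j)$ be the total weights through a vertex and through a pair.

For $i$ in part $l$, we have $\mathbb E[w(i)\mid x_i]=\Psi_{\{l\}}(x_i)\le1/(1-\varepsilon)$. If two edges agree exactly in the parts $S$, then $\mathbb E\,\Psi(x_e)\Psi(x_{e'})=\|\Psi_S\|_2^2$. Counting such pairs of edges and using (2) gives
$$\mathbb E\big(w(i)-\Psi_{\{l\}}(x_i)\big)^2\le\sum_{S\ni l,\ |S|\ge2}\frac{\|\Psi_S\|_2^2}{N^{|S|-1}}=O\Big(\frac{\log n}{n}\Big).$$
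Similarly, for $j$ in another part $l'$,
$$\mathbb E\,w(i,j)^2\le\sum_{S\ni l,l'}\frac{\|\Psi_S\|_2^2}{N^{|S|}}=O\Big(\frac{\log n}{n^2}\Big).$$

Discard all edges through a vertex with $w(i)>1/(1-2\varepsilon)$. At such a vertex, $w(i)\le\varepsilon^{-2}(w(i)-\Psi_{\{l\}}(x_i))^2$, so the expected loss of weight is $O(\log n)$. Also discard all edges through a pair with $w(i,j)>n^{-1/2}$. At such a pair, $w(i,j)\le\sqrt n\,w(i,j)^2$, so the expected loss is $O(\sqrt n\log n)$.

**4) Interference.** If $w(e)>0$, the set of $\omega$ with $x_{e_l}\in T_\omega(B_l)$ for all $l$ is nonempty and open. Let $\omega(e)$ be its first rational point in a fixed enumeration. This choice depends only on $x_e$. By Theorem 3(b), the networks $g_y\circ T_{\omega(e)}^{-1}$ are bounded in absolute value on the support of $\mu$ by
$$H_e(x)=\frac{C}{1+\eta^{-2}(x^0-b-v\cdot x')^2}.$$
Put $I(e)=\sum_{i\notin e}H_e(x_i)$. Then $\mathbb E[I(e)\mid x_e]\le Cn\eta=C\eta_0$. Discard the edges with $I(e)>\varepsilon$. For small $\eta_0$, Markov's inequality bounds the expected loss of weight by $\varepsilon N$.

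**5) The network.** Multiply the remaining weights by $1-2\varepsilon$ and apply the rounding theorem. For large $n$, it gives a matching of expected size at least
$$(1-\varepsilon)(1-2\varepsilon)(1-\varepsilon-o(1))N\ge(1-4\varepsilon)N.$$
Add the networks belonging to the matched edges. Their total width is at most $m$.

Delete the unmatched inputs, whose expected number is at most $4\varepsilon n+L$. Also delete every input $x_i$ for which the sum of $H_e(x_i)$, over matched edges not containing $i$, is at least $1/4$. The values $I(e)$ sum to at most $\varepsilon N$, so there are at most $4\varepsilon N\le2\varepsilon n$ such inputs. By Theorem 3(a), the remaining inputs are $m$-flexible. Thus $\mathbb EZ_m\le6\varepsilon n+L\le8\varepsilon n$. ∎

*Discussion:* The condition $d\ge2$ is necessary. On the line, alternating labels force a piecewise linear function to have $n-2$ breakpoints. A ReLU network then needs $n-2$ neurons, although $\kappa=2$.

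Theorem 4 fixes $d$ before letting $n$ grow. When $d$ also grows, the groups have unbounded size and the rounding theorem no longer applies. We instead compare the inputs with a model in which the groups are planted.

***Definition:*** Let $\varphi_\omega$ be probability densities with respect to a law $P$, indexed by a random $\omega$. The *planted model* draws independent $\omega_1,\dots,\omega_G$, and then draws $n$ independent points from the density $F=G^{-1}\sum_a\varphi_{\omega_a}$.

***Theorem 5:*** Put $\lambda=n/G^2$. Suppose that, for every $\omega'$,
$$\mathbb E_\omega\exp\big(\lambda\langle\varphi_\omega,\varphi_{\omega'}\rangle\big)\le e^{(1+\gamma)\lambda},$$
with the inner product of $L^2(P)$. Then every event $E$ concerning the $n$ points that has planted probability at least $1/2$ satisfies $P^n(E)\ge4^{-G-2}e^{-\gamma n}$.

*Proof:* Let $\Phi(F)=\mathbb E_{\omega'}\exp\big((n/G)\langle F,\varphi_{\omega'}\rangle\big)$. By independence, $\mathbb E\Phi(F)\le e^{(1+\gamma)n/G}$. Hence the event $\mathcal A=\{\Phi(F)\le4e^{(1+\gamma)n/G}\}$ has probability at least $3/4$. The function
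$$\Lambda(x_1,\dots,x_n)=\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_iF(x_i)\Big]$$
therefore satisfies $\int_E\Lambda\,dP^n\ge1/4$.

Let $F'$ be an independent copy of $F$. Since $t\le e^{t-1}$,
$$\|\Lambda\|_2^2\le\mathbb E\big[\mathbf 1_{\mathcal A}\langle F,F'\rangle^n\big]\le e^{-n}\,\mathbb E\big[\mathbf 1_{\mathcal A}\Phi(F)^G\big]\le4^Ge^{\gamma n}.$$
The Cauchy–Schwarz inequality gives the claim. ∎

*Discussion:* This is a conditioned second moment argument, of the kind used for planted clustering in [10]. It gives only an exponentially small probability. Following Frieze [11], we turn this into a high probability by concentration.

***Theorem 6:*** For every $\varepsilon>0$ there is $C$ with the following property. Let $d\ge C$ and $n\ge Cd$. Draw the inputs independently from a rotation-invariant law with no atom at the origin. Then, with probability at least $1-e^{-n/C}$,
$$\frac n\kappa-1\le W(X)\le(1+\varepsilon)\frac n\kappa .$$

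*Proof:* Assume $\varepsilon<1/10$, and put
$$K=\lceil1/\varepsilon\rceil,\qquad G=\Big\lceil\frac{n}{(1-3\varepsilon)Kd}\Big\rceil,\qquad m=G(K+1),\qquad D=d-K-1.$$
We choose small constants $\tau$ and $\eta_0$, depending only on $\varepsilon$, and then take $C$ large. In particular, $D\ge d/2$, $GK\le2n/d$ and $m\le(1+O(\varepsilon))n/\kappa$. Put $\eta=\eta_0/G$.

Every hyperplane has probability zero, so the inputs are almost surely in general position. As before, it suffices to prove $\mathbb EZ_m\le9\varepsilon n$.

Write $x_i=r_i\tilde x_i/|\tilde x_i|$, where the $\tilde x_i$ are standard Gaussian and independent of the radii $r_i>0$. Condition on the radii. Write $\tilde x=(\xi,\zeta)\in\mathbb R^K\times\mathbb R^{d-K}$.

**1) The planted model.** Let $\omega$ be a uniform unit vector in $\mathbb R^{d-K}$. Under $\varphi_\omega$, the vector $\xi$ and the part of $\zeta$ orthogonal to $\omega$ remain independent standard Gaussians, while
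$$\omega\cdot\zeta=\eta\,\big(\tau\nu-\max_j\xi_j\big)$$
for an independent standard Gaussian $\nu$. A point has *class* $(a,j)$ if it is drawn from $\varphi_{\omega_a}$ and its largest $\xi$-coordinate is $\xi_j$.

Each class has binomial size with mean at most $(1-3\varepsilon)d$. Keep its first $\lfloor(1-2\varepsilon)d\rfloor$ members and discard any others. The expected number discarded is at most $GK\sqrt d\le\varepsilon n$.

Condition on the classes. Let $v_{aj}\in\omega_a^\perp$ be the minimum-norm solution of $v\cdot\zeta_i=\tau\nu_i$ for the $k$ kept members of class $(a,j)$. The coefficient matrix is a standard Gaussian $k\times D$ matrix. Thus $v_{aj}$ is isotropic in $\omega_a^\perp$, and the formula for the mean of an inverse Wishart matrix gives
$$\mathbb E|v_{aj}|^2=\frac{\tau^2k}{D-k-1}\le\frac{\tau^2}{\varepsilon}.$$
The linear function
$$h_{aj}(\xi,\zeta)=\omega_a\cdot\zeta/\eta+\xi_j-v_{aj}\cdot\zeta$$
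vanishes on the kept members. These members are almost surely linearly independent.

**2) Most points have the required signs.** Call a kept point of class $(a,j)$ *good* if, at this point:

(i) $h_{al}<0$ for all $l\ne j$;

(ii) for each $b\ne a$, the values $h_{b1},\dots,h_{bK}$ are all positive or all negative.

Fix a kept point $(\xi,\zeta)$. For a constant $A=A(\varepsilon)$, the event $\mathcal B=\{|\xi|\le A,\ d/2\le|\zeta|^2\le2d\}$ has probability at least $1-\varepsilon$. Given the directions, this point is independent of $v_{bl}$ for $(b,l)\neq(a,j)$. On $\mathcal B$, isotropy therefore gives
$$\mathbb E\big[(v_{bl}\cdot\zeta)^2\ \big|\ \xi,\zeta,\omega_1,\dots,\omega_G\big]\le\frac{\tau^2|\zeta|^2}{\varepsilon D}\le\frac{4\tau^2}{\varepsilon}.\tag{3}$$

For (i), note that $h_{al}=\tau\nu-v_{al}\cdot\zeta-(\xi_j-\xi_l)$. The gap between the two largest coordinates of $\xi$ is almost surely positive, and its law depends only on $K$. By (3), we can fix $\tau\le1$ so small that the probability that $\mathcal B$ holds and (i) fails is at most $\varepsilon$.

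If (ii) fails for $b$, then $|\omega_b\cdot\zeta|\le\eta\max_l|\xi_l-v_{bl}\cdot\zeta|$. On $\mathcal B$, by (3), this has conditional probability at most
$$\min\big(1,\ \eta^2A_1^2/(\omega_b\cdot\zeta)^2\big)$$
for a constant $A_1=A_1(\varepsilon)$. The direction $\omega_b$ is independent of the point, and on $\mathcal B$ the variable $\omega_b\cdot\zeta$ has conditional density at most 1. Integrating gives the bound $4\eta A_1$. The sum over $b$ is at most $4\eta_0A_1$, which is at most $\varepsilon$ for small $\eta_0$.

In total, the expected number of points that are discarded or not good is at most $4\varepsilon n$.

**3) The good points are flexible.** The functions $h_{aj}$ are linear, so they have the same signs at $x_i$ and $\tilde x_i$. Choose an interval that $\sigma_0$ maps homeomorphically onto some $[c-\rho,c+\rho]$. By linear independence, there are linear functions $u_{aj}$, continuous in $y$, with $\sigma_0(u_{aj}(x_i))=c+\rho y_i$ at the good points of class $(a,j)$. Put $\ell_{aj}=Mh_{aj}+u_{aj}$ and
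$$f_y=\frac1\rho\Big(-c+\sum_{a=1}^G\Big[\sum_{j=1}^K\sigma(\ell_{aj})-K\sigma\Big(\frac1K\sum_{j=1}^K\ell_{aj}\Big)\Big]\Big).$$
This network has width $m$. Each bracket is unchanged when an affine function is added to $\sigma$.

Let $M\to\infty$ at a good point of class $(a,j)$. By (ii), every bracket other than the $a$-th tends to zero. By (i), all arguments in the $a$-th bracket except $\ell_{aj}$ tend to $-\infty$, so this bracket tends to $c+\rho y_i$. The convergence is uniform in $y$, and hence the good points are $m$-flexible. By Markov's inequality, the event $Z_m\le8\varepsilon n$ has planted probability at least $1/2$.

**4) Comparison with Gaussian inputs.** Put $q=\omega\cdot\omega'$ and $\tilde q=(1-\eta^2\tau^2)q$. Given $\xi$, the planted coordinate is Gaussian with mean $t=-\eta\max_j\xi_j$ and variance $\eta^2\tau^2$. We expand the density ratios in Hermite polynomials, as is standard for hidden-direction models [12]. Mehler's formula gives
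$$\langle\varphi_\omega,\varphi_{\omega'}\rangle=(1-\tilde q^2)^{-1/2}\ \mathbb E_\xi\exp\Big(\frac{t^2q}{1+\tilde q}\Big)\le\alpha\min(V,B),$$
where
$$\alpha=(1-2\eta^2)^{-K/2},\qquad V=(1-q^2)^{-1/2},\qquad B=\frac{G}{\eta_0\tau}.$$
Here we used $q/(1+\tilde q)\le1$, $t^2\le\eta^2|\xi|^2$ and $1-\tilde q^2\ge\max(1-q^2,\eta^2\tau^2)$.

The variable $1-q^2$ has law $\mathrm{Beta}(D/2,1/2)$, which stochastically dominates $\mathrm{Beta}(D/2,1)$. Thus $\Pr[V>u]\le u^{-D}$ for $u\ge1$.

We have $\lambda=n/G^2\le Kd/G$. When $C$, and therefore $G$, is large,
$$\alpha\lambda B\le\frac{2Kd}{\eta_0\tau}\le\frac D2\log B.$$
By concavity, $\alpha\lambda(u-1)\le(D/2)\log u$ on all of $[1,B]$. Integration by parts yields
$$\mathbb E\,e^{\alpha\lambda(\min(V,B)-1)}\le1+\alpha\lambda\int_1^Bu^{-D/2}\,du\le1+\frac{2\alpha\lambda}{D-2}.$$
For large $C$, we have $\alpha(1+2/(D-2))\le1+\varepsilon^2$ and $4^{G+2}\le e^{\varepsilon^2n}$. Theorem 5 then applies with $\gamma=\varepsilon^2$ and gives, for the true inputs,
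$$\Pr[Z_m\le8\varepsilon n]\ge e^{-2\varepsilon^2n}.$$
By bounded differences, this forces $\mathbb EZ_m\le9\varepsilon n$. Averaging over the radii completes the proof. ∎

*Discussion:* Theorem 6 places no upper bound on $n$, and it covers the uniform law on the sphere. Since $W$ is invariant under invertible affine maps, it also covers every nondegenerate Gaussian law. For Gaussian inputs, Theorem 4 handles the finitely many dimensions $2\le d<C$. Hence $\kappa W(X)/n\to1$ in probability whenever $n/d\to\infty$, uniformly in $d\ge2$.

## 4 Comparison of Bounds

### 4.1 Setup

We compare the number of arbitrary real labels stored per neuron, in the limit of large width. The values in Table 2 are computed from the cited bounds and from Theorems 1 and 4. The earlier bounds hold for generic inputs, so they also apply to random inputs with a density.

### 4.2 Results

**Table 2: Real labels per neuron**

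| Activation | $d$ | Earlier guarantee | This paper | Upper bound |
|---|---:|---:|---:|---:|
| ReLU | 10 | 2.5 [4] | 11 | 11 |
| ReLU | 784 | 196 [4] | 785 | 785 |
| tanh, GELU | 10 | 5 [7] | 12 | 12 |
| tanh, GELU | 784 | 392 [7] | 786 | 786 |

The new values equal the upper bounds. They cannot be reached by linearizing at two cancelling copies of a network, because that Jacobian has rank at most $\kappa/2$ per neuron asymptotically.

The high-dimensional result also extends to labels in $\mathbb R^k$. Using a separate network for each output gives width $(1+o(1))kn/d$. Counting parameters requires width at least $k(n-1)/(d+1+k)$. These bounds match when $k=o(d)$ and $n/d\to\infty$.

## 5 Conclusion & Future Work

We determined the leading constant in the memory capacity of two-layer networks on random inputs. In every fixed dimension $d\ge2$, and for rotation-invariant inputs in high dimension, a wide network stores asymptotically one arbitrary real label per effective parameter.

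Our upper bounds hold with high probability, whereas the weaker bounds of [4, 7] hold for all generic inputs. We do not know whether the parameter count is attained on every set in general position. Our proofs also use very large weights and provide no practical training procedure. The capacity under a bound on the weights, and the size of the lower-order term, remain open.
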